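# Short Proofs of the Product Forms and Performance Formulas for Simple Dynamic Server Allocation Policies

Claude

*Autonomous unpublished manuscript*

**Abstract—** Carlsson and Eager found product-form state probabilities for a reactive and a proactive policy that allocate from an unlimited pool of servers, given Poisson arrivals and exponential service and setup times. This paper proves both product forms without substituting them into the balance equations. The reactive probability flow is a sum of directed cycles, as one telescoping sum shows. The proactive result is a corollary, because its transition rates are those of a reactive system plus those of an M/M/1 queue. We also give short derivations for their single and dual server models, when the arrival rate is below the full service rate.

**Index Terms—** Dynamic server allocation, Setup delay, Product form, Cycle decomposition

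## I. Introduction

A cloud service that releases idle servers saves money, but must wait through a setup delay when it needs them again. Carlsson and Eager [1] study this tradeoff by solving Markov models of several allocation policies. Their paper has no numbered theorems. The analytic result that they single out is a pair of product forms for systems with unlimited servers, and we take this as the main theorem.

First, we give a simpler proof of that theorem. It covers all positive arrival, service and setup rates and every cap on concurrent setups, under the Poisson and exponential assumptions of [1]. The proof in [1] lists three families of balance equations for each policy and leaves the substitution to the reader. Here, one family of cycles handles the reactive policy, boundary states included, and splitting the arrival rate reduces the proactive policy to the reactive one.

Second, we rederive the other queueing models of [1], so that the comparison does not depend on which result is called the main one. For the dual server models, we avoid solving for the states in which both servers work. This removes the longest calculations in [1]. No result of [1] is used in any proof.

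*Outline:* Sec. II reviews earlier work and Sec. III fixes notation. Sec. IV solves the single, dual and unlimited server models. **The main theorem and its whole proof are in Sec. IV-C, which depends only on Sec. III.** Sec. V confirms the optimal value among stationary single server policies, and Sec. VI concludes.

## II. Related Work

Single server queues with setup delays go back to Welch [2]. Artalejo et al. [3] solve the multiserver system with one setup at a time by difference equations. The closest precursor of the main theorem is due to Gandhi, Harchol-Balter and Adan [4]. They simplify that solution and also obtain a product form for infinitely many servers with unrestricted setups. These cases correspond to the two extremes of the reactive policy's cap.

Finite systems with concurrent setups have been solved by recursive renewal reward [5], and by generating function and matrix analytic methods [6]. Mitrani [7] analyzes reserve servers controlled by two thresholds. Maccio and Down [8] study optimal on/off control of one server.

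Our tools are classical. Cycle representations of stationary flows are the subject of Kalpazidou's book [9], and cut equations and partial balance are treated by Kelly [10]. Equation (3) below is a decomposition of Fuhrmann–Cooper type [11], and [6] gives a related conditional one. Equation (6) is a form of the Wiener–Hopf factorization for a killed random walk. Sec. V uses the usual average-cost verification argument.

To our knowledge, what is new is (1) the explicit cycles for the reactive policy, (2) the reduction of the proactive policy to the reactive one, and (3) the compact dual server solutions, which have no exceptional parameter values.

## III. System Description and Metrics

Requests join a shared queue according to a Poisson process of rate $\lambda>0$. Service times and setup delays are independent and exponential, with rates $\mu>0$ and $\alpha=1/\Delta>0$. A server costs $\mu$ per unit time while it is busy, idle or in setup.

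Let $N$ be the number of requests present, $R$ the mean response time and $C$ the mean cost rate. Little's Law gives $\lambda R=E[N]$. The objective in [1] is $\omega\lambda R+C$, with $\omega>0$.

Given weights on the states, the *flow* on a transition is its rate times the weight of the state it leaves. The weights are *balanced* if inflow equals outflow at every state. For an irreducible non-explosive chain, a balanced probability vector is the unique stationary distribution [12, Sec. 3.5]. The chains in Sec. IV are irreducible. They are non-explosive because only finitely many transitions can occur between successive arrivals.

For a service rate $x>0$, let $r=r(x)$ be the solution in $(0,1)$ of

$$
\lambda=xr+\frac{\alpha r}{1-r}. \tag{1}
$$

It exists and is unique, since the right side increases from $0$ to $\infty$. Equivalently, $r$ is the smaller root of $xr^2-(\lambda+x+\alpha)r+\lambda=0$, which is how [1] defines it.

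## IV. Policies and Models

### A. Single Server

We begin with an identity that serves for both one and two servers. Let $\nu>\lambda$ be the service rate when all servers are ready and the queue is long.

A stationary distribution $p$ exists in each of these models. Indeed, let $j\le2$ count the setup completions needed to make all servers ready. Outside a finite set, $N+2\lambda\Delta j$ has drift at most $-\min(\lambda,\nu-\lambda)$, so Foster's criterion gives positive recurrence.

Let $\sigma(x)$ be the departure rate in state $x$. The flow from $n-1$ requests to $n$ equals the flow back, so $\lambda P(N=n-1)=\sum_{N(x)=n}\sigma(x)p_x$. Multiplying by $z^n$ and summing gives

$$
(\nu-\lambda z)E[z^N]=\sum_x(\nu-\sigma(x))\,p_x\,z^{N(x)}. \tag{2}
$$

States that serve at rate $\nu$ drop out of the right side. Suppose that $p_x=\eta w_x$ on the remaining states, for known weights $w_x$, and put $F(z)=\sum_x(\nu-\sigma(x))w_xz^{N(x)}$. Setting $z=1$ determines $\eta$, and differentiating at $z=1$ gives $R$:

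$$
\eta=\frac{\nu-\lambda}{F(1)},\qquad
E[z^N]=\frac{\eta F(z)}{\nu-\lambda z},\qquad
R=\frac1{\nu-\lambda}+\frac{F'(1)}{\lambda F(1)}. \tag{3}
$$

Now consider one server, with $\nu=\mu$. When the system empties, the server is held for a delay, and is released if no request arrives during that delay. After a release, setup begins once $b\ge1$ requests are present. Let $q$ be the probability of release. An Erlang delay with $k$ stages and mean $T$ has $q=(1+\lambda T/k)^{-k}$.

Let $w_n$ be $\lambda$ times the mean time spent with $n$ requests between two busy periods. By renewal reward, these weights are proportional to the probabilities of having $n$ requests and no service. Since arrivals are Poisson, $w_n$ is also the probability that some arrival in that interval finds $n$ requests.

With $t=\lambda/(\lambda+\alpha)$, this probability is $1$ for $n=0$, $q$ for $0<n<b$, and $qt^{n-b+1}$ for $n\ge b$. Hence

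$$
F(z)=\mu\left(1+q\sum_{n=1}^{b-1}z^n+\frac{qtz^b}{1-tz}\right). \tag{4}
$$

The states that incur no cost have total weight $qb$. Since $t/(1-t)=\lambda\Delta$, Equation (3) yields

$$
R=\frac1{\mu-\lambda}+\frac{q\left[\Delta(b+\lambda\Delta)+\frac{b(b-1)}{2\lambda}\right]}{1+q(b-1+\lambda\Delta)},\qquad
C=\mu-\frac{(\mu-\lambda)qb}{1+q(b-1+\lambda\Delta)}. \tag{5}
$$

The holding-on formulas of [1] are the case $b=1$, with $q=e^{-\lambda T}$ in the deterministic limit. The batching formulas are the case $q=1$.

Suppose instead that the service rate with $n$ requests is $\mu_n>0$, with $\mu_n=\nu$ for $n\ge m$. The $w_n$ do not change. The cut equations give the weights of the serving states as $w'_n=\lambda(w_{n-1}+w'_{n-1})/\mu_n$, with $w'_0=0$. Thus (3) applies after replacing the factor $\mu$ in (4) by $\nu$ and adding $\sum_{0<n<m}(\nu-\mu_n)w'_nz^n$. If the server is charged at rate $\nu$, then $C=\nu(1-\eta qb)$.

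### B. Dual Server

A state is labeled by its number of requests and a letter. In the E states both servers work. Two observations solve both models.

*Removing the E states.* In each model, the set of E states can be left only to one state $x^*$. Delete the E states and redirect all transitions into them to $x^*$. The flow into the deleted set equals the flow out, so the restriction of $p$ is balanced for this reduced chain. By uniqueness, it is proportional to any positive summable balanced weights. Balance at $x^*$ need not be checked, because the total flow is finite and the balance equations sum to zero.

*A row awaiting setup.* Consider a row of states $n\ge l$, each with rate $\lambda$ upward, rate $\mu_1$ downward and rate $\alpha$ out of the row. The downward transition from $l$ also leaves the row. Suppose state $n$ receives flow $\lambda f_n$ from outside, where $\sum_n f_n<\infty$. Put $r=r(\mu_1)$ and $g=\mu_1r/\lambda<1$. Then the coefficients $w_n$ of

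$$
W(z)=\frac r{1-rz}\sum_{j\ge l}c_jz^j,\qquad c_j=\sum_{m\ge j}g^{m-j}f_m, \tag{6}
$$

balance every state of the row. To see this, use $w_{l-1}=0$, $w_n-rw_{n-1}=rc_n$ and $\lambda+\mu_1+\alpha=\lambda/r+\mu_1r$:

$$
(\lambda+\mu_1+\alpha)w_n-\lambda w_{n-1}-\mu_1w_{n+1}=\lambda c_n-\mu_1rc_{n+1}=\lambda f_n .
$$

#### 1) One server always allocated

Fix thresholds $1\le l\le h$. The baseline service rate is $\mu_1>0$. Setup of extra capacity starts when $N$ reaches $h$, and its completion changes the rate to $\nu=\mu_2>\lambda$. The extra capacity is released, or its setup canceled, when $N$ falls below $l$.

The states are $n$B for $0\le n<h$ (baseline), $n$B+ for $n\ge l$ (setup in progress), and $n$E for $n\ge l$. The cost rate is $\mu_1$ in the B states and $\mu_2$ elsewhere. Here $x^*=(l-1)$B.

Give the B states the coefficients of

$$
B(z)=\sum_{j=l}^h\sum_{n=0}^{j-1}(\mu_1/\lambda)^{j-1-n}z^n .
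$$

With $w_{h\mathrm B}=0$, the difference $\lambda w_{n\mathrm B}-\mu_1w_{(n+1)\mathrm B}$ is $0$ for $n<l-1$ and $\lambda$ for $l-1\le n<h$. So every B state other than $x^*$ is balanced.

The B+ row receives only the flow $\lambda$ at level $h$. Thus (6) applies with $c_j=g^{h-j}$ for $l\le j\le h$ and $c_j=0$ for $j>h$. The departure rate is $\mu_1$ in all B and B+ states except the empty one. Therefore

$$
F(z)=\mu_1B(0)+(\mu_2-\mu_1)\left(B(z)+\frac r{1-rz}\sum_{j=l}^hg^{h-j}z^j\right). \tag{7}
$$

Equation (3) now gives $R$ and the distribution of $N$, and $C=\mu_2-(\mu_2-\mu_1)\eta B(1)$.

#### 2) Each server deallocated when idle

Here $\nu=2\mu>\lambda$, and exactly $\min(N,2)$ servers are busy or in setup. The states are 0I (empty), $n$D and $n$B for $n\ge1$ (zero and one busy server), and $n$E for $n\ge2$. Now $x^*=1$B.

Put $\mu_1=\mu$, $\rho=\lambda/\mu$ and $d=\lambda/(\lambda+2\alpha)$. The weights

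$$
w_{0\mathrm I}=1,\qquad w_{n\mathrm D}=td^{\,n-1},\qquad w_{1\mathrm B}=\rho
$$

balance 0I and the D states. The row of states $n$B with $n\ge2$ receives flow $2\alpha w_{n\mathrm D}=\lambda t(1-d)d^{\,n-2}$ at level $n$, and a further $\lambda\rho$ at level 2. With $\kappa=t/(1-gd)$, the coefficients in (6) are $c_j=\kappa(1-d)d^{\,j-2}+\rho\mathbf 1[j=2]$. So

$$
\frac{F(z)}\mu=2+\frac{2tz}{1-dz}+\rho z+\frac{rz^2}{1-rz}\left(\rho+\frac{\kappa(1-d)}{1-dz}\right). \tag{8}
$$

The value and derivative of (8) at $z=1$ are

$$
Z=2+\frac{2t}{1-d}+\rho+\frac{r(\rho+\kappa)}{1-r},
$$

$$
Z'=\frac{2t}{(1-d)^2}+\rho+\frac r{1-r}\left(\frac{(\rho+\kappa)(2-r)}{1-r}+\frac{\kappa d}{1-d}\right).
$$

The cost rate is below $2\mu$ only in states 0I, 1D and 1B. Hence

$$
R=\frac1{2\mu-\lambda}+\frac{Z'}{\lambda Z},\qquad
C=2\mu-\frac{(2\mu-\lambda)(2+t+\rho)}Z. \tag{9}
$$

In both dual server models, $p_{n\mathrm E}$ is recovered by subtracting the other probabilities at level $n$ from $P(N=n)$.

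### C. Unlimited Server

In both policies, state $(i,k)$, with $i,k\ge0$, has $i+k$ requests.

Under the *reactive* policy, $k$ servers are busy, $i$ requests wait, and $\min(i,s)$ servers are in setup. The integer $s\ge1$ is a policy parameter. Write $a_i=\alpha\min(i,s)$.

Under the *proactive* policy, $k+1$ servers are ready. One of them is idle if $i=0$. Otherwise all are busy and one more server is in setup.

The transition rates out of $(i,k)$ are as follows.

| Event | Next state | Reactive | Proactive |
|---|---|---|---|
| Arrival | $(i+1,k)$ | $\lambda$ | $\lambda$ |
| Setup completion, $i\ge1$ | $(i-1,k+1)$ | $a_i$ | $\alpha$ |
| Departure, $i\ge1$ | $(i-1,k)$ | $k\mu$ | $(k+1)\mu$ |
| Departure, $i=0$ | $(0,k-1)$ | $k\mu$ | $k\mu$ |

**Main theorem (Carlsson and Eager).** *For all $\lambda,\mu,\Delta>0$ and $s\ge1$, each chain has the unique stationary distribution $p_{i,k}=u_iv_k$, where:*

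- *for the reactive policy, $u_i$ is proportional to $U_i=\prod_{m=1}^i\frac{\lambda}{\lambda+a_m}$, and $v$ is Poisson with mean $\lambda/\mu$;*
- *for the proactive policy, $u_i=(1-r)r^i$ with $r=r(\mu)$, and $v$ is Poisson with mean $\frac{r}{\Delta\mu(1-r)}$.*

By Sec. III, it suffices to show that these probabilities are balanced.

#### 1) Proof for the reactive policy

The $U_i$ decay at least geometrically, so they can be normalized. By definition $a_nu_n=\lambda(u_{n-1}-u_n)$, which telescopes to

$$
\sum_{n>i}a_nu_n=\lambda u_i. \tag{10}
$$

For each $n\ge1$ and $k\ge0$, send flow $a_nu_nv_k$ around the following cycle of $n$ arrivals, one setup completion and $n$ departures:

$$
(0,k)\to\cdots\to(n,k)\to(n-1,k+1)\to\cdots\to(0,k+1)\to(0,k).
$$

The setup completion out of $(n,k)$ lies on this cycle only, so it carries $a_nu_nv_k$. The arrival out of $(i,k)$ and the departure out of $(i,k+1)$ lie on exactly the cycles with this $k$ and with $n>i$. By (10), each carries

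$$
\lambda\,u_iv_k=(k+1)\mu\,u_iv_{k+1}.
$$

Thus every transition carries its rate times the claimed probability of the state it leaves. A sum of cycle flows has equal inflow and outflow at every state, so these probabilities are balanced. ∎

#### 2) Proof for the proactive policy

Put $\gamma=\alpha r/(1-r)$. Then $\gamma/(\gamma+\alpha)=r$, and (1) reads $\lambda=\gamma+\mu r$. By the table, the proactive rates are the sum of the rates of:

- the reactive system with $s=1$ and arrival rate $\gamma$;
- an M/M/1 queue in the coordinate $i$, with arrival rate $\mu r$ and service rate $\mu$, which leaves $k$ fixed.

Take the product of the geometric distribution with ratio $r$ and the Poisson distribution with mean $\gamma/\mu$. It is balanced for the first set of rates by the reactive case. It is balanced for the second because $\mu r\,u_i=\mu\,u_{i+1}$. Balance is linear in the rates, so it is balanced for their sum. ∎

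#### 3) Response time and cost

For the reactive policy, Equation (10) with $i=0$ shows that the mean number of servers in setup is $\lambda\Delta u_0$. Hence

$$
R=\frac1\mu+\frac{u_0}{\lambda}\sum_{i\ge0} iU_i,\qquad C=\lambda(1+\mu\Delta u_0). \tag{11}
$$

From index $s$ onward, the $U_i$ are geometric with ratio $\lambda/(\lambda+s\alpha)$. This gives the finite sums that appear in [1]:

$$
\frac1{u_0}=\sum_{i<s}U_i+U_s\Big(1+\frac{\lambda\Delta}s\Big),\qquad
\sum_{i\ge0}iU_i=\sum_{i<s}iU_i+U_s\Big(1+\frac{\lambda\Delta}s\Big)\Big(s+\frac{\lambda\Delta}s\Big).
$$

For the proactive policy, the two coordinates have means $r/(1-r)$ and $\gamma/\mu$, and a setup is in progress with probability $r$. Hence

$$
R=\frac{\mu+\alpha}{\lambda\mu}\cdot\frac r{1-r},\qquad C=\mu+\gamma+\mu r=\lambda+\mu. \tag{12}
$$

The proactive cost expression in [1] therefore does not depend on $\Delta$. This reflects the fact that the policy always pays for exactly one server that is not serving.

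## V. Optimal Policies

Carlsson and Eager also give the optimal single server objective value, supported by a brief appeal to memorylessness. For completeness we prove it, without claiming a shorter argument.

Assume $\lambda<\mu$. We consider stationary policies that may start or cancel a setup, or release the server, at arrivals, departures and setup completions. A ready server works whenever requests are present. Policies are evaluated in steady state, and we may assume $E[N]<\infty$.

Let $S$ be the event that no request is in service. Put $\phi=\mu-\lambda$ and $H=\omega N+\phi\,\mathbf 1[\text{server ready or in setup}]$. Equation (2) holds for every such policy. It gives $P(S)=\phi/\mu$ and $E[N]=\lambda/\phi+E[N\mid S]$, so

$$
\omega\lambda R+C=\frac{\omega\lambda}{\phi}+\lambda+E[H\mid S].
$$

Never releasing the server gives $E[H\mid S]=\phi$. By (5), immediate release with threshold $b$ gives

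$$
J_b=\frac{\lambda\Delta(\phi+\omega\lambda\Delta)+\omega\sum_{n=0}^{b-1}(n+\lambda\Delta)}{b+\lambda\Delta}.
$$

We show that no policy improves on $J=\min(\phi,\min_{b\ge1}J_b)$. Define

$$
\delta_n=J-\omega(n+\lambda\Delta),\qquad V_n=\Delta(\phi-\delta_n)-\frac1\lambda\sum_{m\ge n}\delta_m^+,
$$

where $\delta^+=\max(\delta,0)$. Then

$$
\lambda(V_{n+1}-V_n)=\omega\lambda\Delta+\delta_n^+,\qquad \alpha V_n\le\phi-\delta_n .
$$

If $b$ is the number of positive $\delta_n$, then $\lambda V_0=(b+\lambda\Delta)(J_b-J)\ge0$. This includes $b=0$, since $J_0>\phi$. So all $V_n$ are nonnegative.

Consider the function that equals $0$ when the server is ready and $V_N$ otherwise. With $n$ requests present, its drift is at least:

- $\omega\lambda\Delta+\delta_n=J-H$ when the server is off;
- $\omega\lambda\Delta-\phi+\delta_n=J-H$ during setup;
- $0$ when the server is ready, and $0\ge J-H$ if it is also idle.

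The stationary mean drift is zero, because the rates are bounded and the function has finite mean. Hence $E[H\mid S]\ge J$. The optimal value is therefore $\omega\lambda/\phi+\lambda+J$, which equals the expression in [1].

Finally, $J_{b+1}$ is a weighted mean of $J_b$ and the increasing quantity $\omega(b+\lambda\Delta)$. So $b=1$ minimizes $J_b$ exactly when $\omega(1+\lambda\Delta)\ge J_1$, that is, when $\omega\ge\phi\lambda\Delta/(1+\lambda\Delta)$.

## VI. Conclusions

The two product forms of [1] have a common cause. In the reactive system, each cycle pairs an arrival out of $(i,k)$ with a departure out of $(i,k+1)$, which accounts for the Poisson factor at every value of $i$. The proactive system adds an M/M/1 queue that preserves the same distribution. Its parameter $r$ is the value at which the two geometric ratios agree. One telescoping sum and one split of the arrival rate thus replace six families of balance equations.

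The saving in length is greatest for the dual server models. Equations (7) and (8) replace the calculations in Sec. IV-B and Appendices C and D of [1]. They need no separate treatment of $l=h$, $\mu_1=\lambda$ or $2\mu=\lambda+2/\Delta$. The policy and routing comparisons in [1] are numerical findings and have not been revisited.

## References

[1] N. Carlsson and D. Eager, "Quantifying the performance gap for simple versus optimal dynamic server allocation policies," *IEEE Trans. Cloud Computing*, 2026. arXiv:2507.19667.

[2] P. D. Welch, "On a generalized M/G/1 queuing process in which the first customer of each busy period receives exceptional service," *Operations Research*, vol. 12, 1964.

[3] J. R. Artalejo, A. Economou, and M. J. Lopez-Herrero, "Analysis of a multiserver queue with setup times," *Queueing Systems*, vol. 51, pp. 53–76, 2005.

[4] A. Gandhi, M. Harchol-Balter, and I. Adan, "Server farms with setup costs," *Performance Evaluation*, vol. 67, pp. 1123–1138, 2010.

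[5] A. Gandhi, S. Doroudi, M. Harchol-Balter, and A. Scheller-Wolf, "Exact analysis of the M/M/k/setup class of Markov chains via recursive renewal reward," *Queueing Systems*, vol. 77, 2014.

[6] T. Phung-Duc, "Exact solutions for M/M/c/Setup queues," *Telecommunication Systems*, vol. 64, 2017. arXiv:1406.3084.

[7] I. Mitrani, "Managing performance and power consumption in a server farm," *Annals of Operations Research*, vol. 202, pp. 121–134, 2013.

[8] V. J. Maccio and D. G. Down, "On optimal policies for energy-aware servers," in *Proc. IEEE MASCOTS*, 2013.

[9] S. Kalpazidou, *Cycle Representations of Markov Processes*. Springer, 1995.

[10] F. P. Kelly, *Reversibility and Stochastic Networks*. Wiley, 1979.

[11] S. W. Fuhrmann and R. B. Cooper, "Stochastic decompositions in the M/G/1 queue with generalized vacations," *Operations Research*, vol. 33, pp. 1117–1129, 1985.

[12] J. R. Norris, *Markov Chains*. Cambridge University Press, 1997.
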